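# Exact Asymptotic Minimax Tests of a Heavy-Tailed Mean at Small Fixed Error Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test two hypotheses on a mean that are separated by $2z\sigma n^{1/p-1}$, using $n$ i.i.d. observations whose $p$th absolute central moment has a known bound $\sigma^p$, $1<p\le 2$. For every fixed $z$ above a threshold depending on $p$, we find the exact limit of the minimax error probability of randomized tests. The threshold is not computed. For $p<2$ the limit is a tail probability of a difference of two Poisson variables. For $p=2$ it is $1-\Phi(z)$, so the whole finite-variance class is no harder than the normal family. For $p\le 6/5$ we also obtain the limit on an explicit range that covers error probabilities down to $0.025$. In each case the limit is attained by a randomized, smoothly truncated sample mean whose truncation level has the critical order $n^{1/p}$.

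## 1. Introduction

Insurance claims, file sizes and financial losses often have tails so heavy that the sample mean is unreliable and the variance may be infinite. The usual remedy is to truncate the large observations. Tang and Han [14] studied tests based on a truncated sample mean for tail indices in $(0,2)$. Their standardized statistic is asymptotically normal when the expected number of truncated observations tends to infinity. At the *critical* truncation, where this number has a finite positive limit, the limit law is neither normal nor stable. Their hypotheses concern the truncated mean, and they do not study power.

To test the true mean $\mu$ one has to restrict the tails, and the standard restriction is $\mathbf E|X-\mu|^p\le\sigma^p$ (see the survey [11]). When $p=2$, the estimator of Catoni [3] exceeds $\mu+z\sigma/\sqrt n$ with probability at most $e^{-z^2/2}+o(1)$, while the normal family gives the lower bound $1-\Phi(z)$. Lee and Valiant [10] obtained the same leading exponent without knowing $\sigma$.

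When $p<2$, Bubeck et al. [2] obtained the rate $n^{1/p-1}$, and Devroye et al. [6] showed that it is optimal. The closest work to ours is that of van Parys and Zwart [12]. They use convex duality and three-point distributions to find the sharp leading constant as the error probability tends to zero.

For these moment classes, the results above determine only the leading term of the logarithm of the best error probability as $z\to\infty$. A test, however, is run at a fixed level. This raises the following question: what is the best error probability at a fixed $z$, and which truncation attains it?

We answer the question, as $n\to\infty$ and for known $p$ and $\sigma$, for all sufficiently large fixed $z$. With $q=p/(p-1)$, the answer is
$$
R_p(z)=\sup_{0\le\rho<1}R(z,\rho),\qquad 
R(z,\rho)=\frac1{2\pi}\int_0^\pi\exp\Big\{-\frac{z^q(1-\rho^2)^{1-q/2}}{1+\rho\cos t}\Big\}\,dt. \tag{1}
$$
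The same answer is proved for $p\le6/5$ and $z^q\le q/2$.

Section 2 presents the testing problem and the truncated statistic. The minimax errors are given in Section 3. Section 4 compares them with exponential bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2. A test statistic with a smoothly truncated sample mean

Fix $1<p\le2$ and $\sigma>0$. Let $X_1,\dots,X_n$ be i.i.d., with a law in the class $\mathcal P$ of all laws satisfying $\mathbf E|X-\mu|^p\le\sigma^p$, where $\mu=\mathbf EX$. For $z>0$ put $\delta_n=z\sigma n^{-1/q}$ and consider
$$
H_0:\ \mu\le\mu_0-\delta_n,\qquad H_1:\ \mu\ge\mu_0+\delta_n .
$$
The minimax errors of testing and of estimation are
$$
r_n(z)=\inf_\phi\max\Big\{\sup_{H_0}\mathbf E\phi,\ \sup_{H_1}\mathbf E(1-\phi)\Big\},
$$
$$
r_n^*(z)=\inf_{\hat\mu}\sup_{\mathcal P}\max\big\{\mathbf P(\hat\mu-\mu\ge\delta_n),\ \mathbf P(\hat\mu-\mu\le-\delta_n)\big\}.
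$$
Randomized procedures are allowed. The second criterion is that of Huber [8]. Rejecting $H_0$ when $\hat\mu>\mu_0$ shows that $r_n\le r_n^*$.

A *truncation rule* consists of a number $m>0$, a bounded odd function $\psi$ with $\gamma=\psi'(0)>0$, and a random correction $\zeta$. The law of $\zeta$ may depend on the points to which $\psi$ is applied, but it must be reflected when all these points change sign.

Put $n_0=\lceil n^{2/3}\rceil$ and $n'=n-2n_0$. Let $\tilde\mu$ be the mean of the last $n_0$ observations, and let $N$ be an independent Poisson variable with mean $n'$. For $\sigma'>\sigma$ define
$$
\hat\mu(b_n)=\tilde\mu+\frac{b_n}{\gamma n'}\Big[\sum_{k=1}^N\psi\Big(\frac{X_k-\tilde\mu}{b_n}\Big)-\zeta\Big],\qquad b_n=\sigma'\Big(\frac{n'}m\Big)^{1/p}. \tag{2}
$$
If $N>n-n_0$, put $\hat\mu(b_n)=\tilde\mu$. The order $n^{1/p}$ of $b_n$ is the critical order of [14] for a Pareto tail of index $p$.

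Let $\{x_j\}$ be a Poisson process on $\mathbb R$ with intensity measure $\nu$. The *Poisson error* of the rule is
$$
\Pi(z)=\sup_\nu\mathbf P(\Lambda>\zeta),\qquad 
\Lambda=\sum_j\psi(x_j)-\gamma\Big(\int x\,d\nu+zm^{1/p}\Big), \tag{3}
$$
where the supremum is over all finite measures $\nu$ with $\int|x|^pd\nu\le m$.

**Lemma 1.** *If $0<z'<z$ and $\sigma<\sigma'<\sigma z/z'$, then*
$$
\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \max_\pm\mathbf P\big(\pm(\hat\mu(b_n)-\mu)\ge\delta_n\big)\le\Pi(z').
$$

## 3. Asymptotic minimax errors

### 3.1 A lower bound

For $z>0$ and $0<\rho<1$, define $w>0$ by $\cosh w=1/\rho$, and put
$$
m=\Big(\frac z{\tanh w}\Big)^q,\qquad M=\rho m,\qquad a_\pm=\tfrac12Me^{\mp w}. \tag{4}
$$
Then $a_++a_-=m$ and $a_--a_+=m\tanh w=zm^{1/p}$. Let $Z=Z_+-Z_-$, where $Z_\pm$ are independent Poisson variables with means $a_\pm$.

**Theorem 1.** *Let $1<p\le2$ and $z>0$. Then*

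*(i) $R(z,\rho)=\mathbf P(Z>0)+\frac12\mathbf P(Z=0)$ for $0<\rho<1$;*

*(ii) $\liminf_{n\to\infty} r_n(z)\ge R_p(z)$.*

The bound comes from pairs of three-point laws, as in [12]. The case $\rho=0$ corresponds to the two-point laws of [6]. Angular integrals such as (1) are familiar in communication theory [5, 13]. The main work is to show that a single test attains this bound against every law in $\mathcal P$.

### 3.2 The case $p<2$

Let $\cosh w_*=q-1$ with $w_*>0$, and put
$$
u(x)=1+x\sinh w_*+(\cosh w_*-1)|x|^p,\qquad \psi_*(x)=\frac1{2w_*}\log\frac{u(x)}{u(-x)}. \tag{5}
$$
The proof shows that $u>0$. Envelopes of this kind underlie the exponential bounds of [3, 12]. To reach the exact error we adjust two slopes of $\psi_*$ and randomize the threshold.

For large $z$, let $\rho$ maximize $R(z,\cdot)$, use the parameters (4), and write $\pi_k=\mathbf P(Z=k)$. Put
$$
\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(w+i\theta)\,e^{M\cos\theta-m}\,d\theta,\qquad 
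\beta=\frac1{\pi_0}\Big\langle\frac s2\coth\frac s2\Big\rangle,
$$
where $s$ denotes the argument of $g$, and
$$
\eta=\frac{\pi_{-1}+2\pi_0+\pi_1}4,\qquad \kappa=\frac{\pi_{-1}-\pi_1}4,\qquad 
\gamma=\frac\eta{\beta\pi_0},\qquad \gamma_1=\frac{\eta+p\kappa}{\beta\pi_{-1}} .
$$
Fix smooth, odd, compactly supported functions $\chi_0,\chi_1$ with $\chi_i(1)=0$ and $\chi_i'(j)=I(i=j)$ for $i,j\in\{0,1\}$. The rule consists of $m$ from (4),
$$
\psi=\psi_*+(\gamma-\psi_*'(0))\chi_0+(\gamma_1-\psi_*'(1))\chi_1,\qquad 
\zeta\sim\text{Uniform}\Big[-\frac1{2\beta},\frac1{2\beta}\Big], \tag{6}
$$
with $\zeta$ independent of the data.

**Theorem 2.** *For every $1<p<2$ there is $z_p<\infty$ such that, for all $z>z_p$, the rule (6) has $\Pi(z)\le R_p(z)$, and*
$$
\lim_{n\to\infty}r_n(z)=\lim_{n\to\infty}r_n^*(z)=R_p(z).
$$

For the heaviest tails we can also treat conventional levels. Let $u_0(x)=1+qx+(q-1)|x|^p$, and take
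$$
m=z^q,\qquad \psi(x)=\operatorname{sgn}(x)\log\min\{u_0(|x|),q\}. \tag{7}
$$
Here $\zeta$ is independent and symmetric, with $\mathbf P(\zeta<t)=\min\{1,e^t/2\}$ for $t\ge0$.

**Theorem 3.** *Let $1<p\le6/5$, $z>0$ and $z^q\le q/2$. Then the rule (7) has $\Pi(z)\le\frac12e^{-z^q}$, and*
$$
\lim_{n\to\infty}r_n(z)=\lim_{n\to\infty}r_n^*(z)=R_p(z)=\tfrac12e^{-z^q}.
$$

### 3.3 The case $p=2$

Let $\bar x$ denote $x$ clipped to $[-\sqrt2,\sqrt2]$, and take
$$
m=z^2,\qquad \psi(x)=\bar x-\tau\bar x^3,\qquad \tau=\frac16-\frac2{3m},\qquad \zeta=U\psi(x_J). \tag{8}
$$
Here $U$ is independent and uniform on $[0,1]$, and $J=j$ with probability proportional to $\psi(x_j)^2$. If all $\psi(x_j)$ vanish, then $\zeta=0$. The function with $\tau=1/6$ is that of Catoni and Giulini [4]. The correction $\zeta$ is an empirical form of the zero bias transformation of Goldstein and Reinert [7].

**Theorem 4.** *Let $p=2$. There is $z_2<\infty$ such that, for all $z>z_2$, the rule (8) has $\Pi(z)\le1-\Phi(z)$, and*
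$$
\lim_{n\to\infty}r_n(z)=\lim_{n\to\infty}r_n^*(z)=R_2(z)=1-\Phi(z).
$$

**Corollary 1.** *For $p=2$ and $z>z_2$,*
$$
\lim_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{\mathcal P}\ \mathbf P\big(|\hat\mu-\mu|\ge z\sigma/\sqrt n\big)=2(1-\Phi(z)).
$$

**Remark 1.** Thus, at every sufficiently high fixed confidence level, an interval of exactly the normal-theory length is asymptotically valid uniformly over all laws of variance at most $\sigma^2$. The central limit theorem gives this only for one law at a time.

**Remark 2.** Some restriction on $z$ is necessary in Theorem 4, because $R_2(1)\ge R(1,0)=1/(2e)>1-\Phi(1)$.

**Remark 3.** By Lemma 1, the limits in Theorems 2–4 are attained by (2). One uses the rule for $z'$ and lets $z'\uparrow z$ and $\sigma'\downarrow\sigma$ sufficiently slowly.

## 4. The relationship between $R_p$ and exponential bounds

Let $p<2$ and $I(\rho)=(1-\rho^2)^{1-q/2}/(1+\rho)$. Since
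$$
(\log I)'(\rho)=\frac{(q-1)\rho-1}{1-\rho^2},
$$
the function $I$ has its unique minimum at $\rho=p-1$, with value $I_p=p^{-1}[p(2-p)]^{1-q/2}$. Laplace's method applied to (1) gives
$$
R_p(z)\asymp z^{-q/2}\exp(-I_pz^q)\qquad(z\to\infty).
$$
So the best bound of the form $\exp(-cz^q)$ overstates the minimax error by a factor of order $z^{q/2}$. The same holds for $p=2$, with $I_2=1/2$.

For a numerical example take $p=6/5$, and require both error probabilities to be $0.025$. Theorem 3 gives $z^6=\log20\approx2.996$. The bound $\exp(-I_pz^6)$ requires $z^6=(\log40)/I_p\approx4.08$. For a given small separation the sample size is proportional to $z^6$, so the exponential bound asks for about 36% more observations than are needed.

## 5. Conclusion

Under a known $p$th moment bound, a critically truncated sample mean is asymptotically minimax at all sufficiently small fixed error levels. For $p=2$ the minimax error at these levels is the normal tail. For $p<2$ it is the tail of a difference of Poisson variables, a law that is neither normal nor stable.

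The proofs give no numerical values for $z_p$. In particular, we have not shown that Theorem 4 covers $z=1.96$. Whether (1) is the minimax error for every $z>0$ remains open. Unknown $\sigma$ and unequal error probabilities are not treated here.

## Appendix: Proofs of Lemma 1 and the theorems

**Proof of Lemma 1.** We have $\mathbf P(N>n-n_0)\le n/n_0^2\to0$. We may therefore regard the observations in the sum (2) as drawn from an infinite sequence independent of $\tilde\mu$. The von Bahr–Esseen inequality [1] gives $\mathbf E|\tilde\mu-\mu|^p\le2\sigma^pn_0^{1-p}$. Hence $|\tilde\mu-\mu|\le\sigma'-\sigma$ with probability tending to one, uniformly over $\mathcal P$.

Given such a $\tilde\mu$, the points $x_k=(X_k-\tilde\mu)/b_n$, $k\le N$, form a Poisson process. Its intensity satisfies $\int|x|^pd\nu\le m$ by Minkowski's inequality, and
$$
\hat\mu(b_n)-\mu=\frac{b_n}{\gamma n'}\Big(\sum_k\psi(x_k)-\zeta-\gamma\int x\,d\nu\Big).
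$$
For large $n$ we have $b_nz'm^{1/p}/n'=z'\sigma'(n')^{-1/q}<\delta_n$. So (3) bounds the upper deviation. Reflection gives the lower one. ∎

**Proof of Theorem 1.** (i) For $s=w+i\theta$ we have $\mathbf Ee^{sZ}=e^{M\cos\theta-m}$ and $\frac12+\sum_{k\ge1}e^{-ks}=\frac12\coth\frac s2$. Fourier inversion gives
$$
\pi_k=\langle e^{-ks}\rangle,\qquad \mathbf P(Z>0)+\tfrac12\mathbf P(Z=0)=\Big\langle\frac12\coth\frac s2\Big\rangle. \tag{A.1}
$$
Taking real parts, the last quantity equals
$$
\frac1{2\pi}\int_0^\pi\frac{\sinh w}{\cosh w-\cos\theta}\,e^{-M(\cosh w-\cos\theta)}\,d\theta .
$$
Substitute $(\cosh w-\cos\theta)(\cosh w+\cos t)=\sinh^2w$, for which $dt=\sinh w\,d\theta/(\cosh w-\cos\theta)$. The result is $R(z,\rho)$.

(ii) Take $z'>z$, use the parameters (4) for $(z',\rho)$, and put $y_n=n\delta_n/(a_--a_+)$. Let $P_0$ give mass $a_\pm/n$ to $\mu_0\pm y_n$ and the remaining mass to $\mu_0$. Its mean is $\mu_0-\delta_n$, and $\mathbf E|X-\mu_0|^p=(\sigma z/z')^p$. Hence $P_0\in\mathcal P$ for large $n$.

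Let $P_1$ be the reflection of $P_0$ about $\mu_0$. The likelihood ratio of the sample is $e^{2wZ_n}$, where $Z_n=\sum_k\operatorname{sgn}(X_k-\mu_0)$. By the Neyman–Pearson lemma, the average of the two errors of any test is at least $\mathbf P(Z_n>0)+\frac12\mathbf P(Z_n=0)$, computed under $P_0$. This tends to $R(z',\rho)$. Let $z'\downarrow z$ and take the supremum over $\rho$. ∎

The function $R_p$ is convex in $z^q$, and hence continuous. Also $R_p(z)\ge R(z,0)=\frac12e^{-z^q}$. Letting $\rho\uparrow1$ in (1) and using Craig's formula [5] gives
$$
R_2(z)\ge\frac1\pi\int_0^{\pi/2}e^{-z^2/(2\cos^2t)}dt=1-\Phi(z).
$$
By Lemma 1 and Theorem 1, it therefore suffices to prove the bounds on $\Pi(z)$ in Theorems 2–4.

**Proof of Theorem 2.** All limits are taken as $z\to\infty$ and are uniform in $\nu$. Positive constants $c,C$ do not depend on $z$, on $\nu$, or on the number $\epsilon$ introduced in Step 2. The $o(1)$ terms may depend on $\epsilon$. Write $R=R_p(z)$.

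*Step 1: the parameters.* Since $q>2$, we have $R(z,\rho)\to0$ as $\rho\uparrow1$, so a maximizer exists. Moreover,
$$
R(z,\rho)\le e^{-z^qI(\rho)},\qquad R(z,p-1)=e^{-z^q(I_p+o(1))}.
$$
Hence the maximizer tends to $p-1$. It follows that $w\to w_*$ and $M\asymp m\to\infty$.

The derivatives of $\mathbf P(Z>0)+\frac12\mathbf P(Z=0)$ with respect to $a_\pm$ are $\kappa\pm\eta$. Stationarity along the curve $a_--a_+=z(a_++a_-)^{1/p}$ gives $p\kappa=\eta\tanh w$. Since $\pi_{-1}/\pi_1=e^{2w}$, we obtain both of the equalities
$$
\beta\gamma_1\pi_{\mp1}=\eta\pm p\kappa. \tag{A.2}
$$

The weight $e^{M\cos\theta}$ on $[-\pi,\pi]$ is even, and after normalization its second moment is $O(1/M)$. Thus $\langle g\rangle=\pi_0(g(w)+O(1/M))$ for $g=e^{\pm s}$, $\coth(s/2)$ and $s\coth(s/2)$. Put $A=\frac12\coth(w_*/2)$. Then (A.1) and (A.2) give
$$
R\sim\frac{Ae^{M-m}}{\sqrt{2\pi M}},\qquad \beta\to\beta_*:=w_*A>1,\qquad \frac\kappa R\to\cosh w_*-1, \tag{A.3}
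$$
$$
w\gamma=\sinh w+O(1/M),\qquad w\gamma_1e^{\pm w}=\sinh w\pm p(\cosh w-1)+O(1/M). \tag{A.4}
$$

For $x>0$,
$$
u(x)u(-x)-1=(q-2)x^2\big[2x^{p-2}+(q-2)x^{2p-2}-q\big].
$$
As a function of $\log x$, the bracket has positive second derivative. It vanishes together with its first derivative at $x=1$. Therefore $u>0$, and
$$
\omega(x):=u(x)-e^{w_*\psi_*(x)}=u(x)\big[1-(u(x)u(-x))^{-1/2}\big]\asymp|x|^p\min\{1,(|x|-1)^2\}. \tag{A.5}
$$
The function $\psi_*$ is bounded, $\psi_*(1)=1$, and $e^{w_*\psi_*}$ is tangent to $u$ at $0$ and $\pm1$. By (A.4), $\gamma\to\psi_*'(0)$ and $\gamma_1\to\psi_*'(1)$. Finally, $\psi(\pm1)=\pm1$, $\psi'(\pm1)=\gamma_1$, and $\psi(x)=\gamma x+O(x^2)$.

*Step 2: a smooth majorant.* Let $F(t)=\mathbf P(\zeta<t)$, and let $F_*$ be the same ramp function with slope $\beta_*$. For a function $G$ write
$$
G^\circ(t)=\sum_{k\in\mathbb Z}G(t+k)e^{-w_*(t+k)}.
$$
On $[-\frac12,\frac12]$ we have $F_*^\circ(t)=e^{-w_*t}(A-\frac12+F_*(t))$. For $t\ge-1/(2\beta_*)$ this is at most $Ae^{-w_*t}(1+w_*t)$, with equality near $0$. For the remaining $t$ it is at most $A/\cosh(w_*/2)$.

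We can therefore round off the two corners of $F_*$ from above. This gives a smooth $G\ge F_*$ that is positive at the corners, equals $F_*$ outside small neighbourhoods of them, and satisfies $G^\circ\le A(1-\epsilon_0\sin^2\pi t)$ for some $\epsilon_0\in(0,1)$.

Fix $0<\epsilon<\epsilon_0$. Let $\chi$ be smooth, supported strictly between the corners, and equal to $t$ near $0$. Put
$$
\bar F(t)=G(t)\,\frac{A(1-\epsilon\sin^2\pi t)}{G^\circ(t)}+(\beta-\beta_*)\chi(t).
$$
The fraction equals $1$ at the integers and exceeds $1$ elsewhere. Hence $\bar F=F$ and $\bar F'=F'$ at every integer.

For large $z$ we also have $\bar F\ge F$. This is immediate near $0$, and outside a small neighbourhood of the interval between the corners. On the remaining compact set, the first term exceeds $F_*$ by a positive constant, while $\beta\to\beta_*$. So it suffices to prove $\mathbf E\bar F(\Lambda)\le R$.

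Let $s=w+i\theta$ and $f(\theta)=\int\bar F(t)e^{-st}dt$. Both $f$ and $f'$ decrease faster than every power, uniformly in $\epsilon$ and in large $z$. By construction, $f$ converges uniformly to a function whose value at $2\pi k$ is $Ac_k$, where
$$
c_0=1-\epsilon/2,\qquad c_{\pm1}=\epsilon/4,\qquad c_k=0\quad(|k|\ge2).
$$

Let $\nu_0=a_+\delta_1+a_-\delta_{-1}$. Under $\nu_0$ we have $\Lambda=Z$ and $\mathbf E\bar F(\Lambda)=R$. Define
$$
Q(d\theta)=\frac{f(\theta)e^{M\cos\theta-m}}{2\pi R}\,d\theta,\qquad 
\ell_\theta(x)=e^{s\psi(x)}-1-\gamma sx,\qquad D(\theta)=\int\ell_\theta\,d(\nu-\nu_0).
$$
Then $\mathbf Ee^{s\Lambda}=e^{M\cos\theta-m+D(\theta)}$, and Fourier inversion gives
$$
\int dQ=1,\qquad \mathbf E\bar F(\Lambda)=R\int e^D\,dQ. \tag{A.6}
$$

From now on write $\theta=2\pi k+t/\sqrt M$, with $k\in\mathbb Z$ and $|t|\le\pi\sqrt M$. By (A.3), the density of the complex measure $Q$ in $t$, on the $k$th period, converges to $c_k\Phi'(t)$. For every $j$ it is dominated by $C_j(1+|k|)^{-j}e^{-2t^2/\pi^2}$.

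For $|h|\le\pi$, Poisson summation applied to the derivative of $\bar F(y)e^{-(w+ih)y}$ gives
$$
\sum_k2\pi ik\,f(2\pi k+h)=\beta-\frac{w+ih}2\coth\frac{w+ih}2 .
$$
The definition of $\beta$ therefore yields the exact identity
$$
\int k\,dQ=0. \tag{A.7}
$$

*Step 3: the first variation.* Let $B_\pm=\pm[\frac12,2]$ and $B=B_+\cup B_-$. Put
$$
S=\int\omega\,d\nu+(\cosh w_*-1)\Big(m-\int|x|^pd\nu\Big),
$$
$$
v=\sum_\pm\Big(|\nu(B_\pm)-a_\pm|+\Big|\int_{B_\pm}(x\mp1)\,d\nu\Big|\Big).
$$
Then $S\ge0$ and $v\le CM$. For a function $H$ with $H(0)=0$ that is twice differentiable on $B$, let
$$
\|H\|=\sup_{x\ne0}\frac{|H(x)|}{|x|^p}+\sup_B(|H'|+|H''|),\qquad [H]=\max_\pm\max\{|H(\pm1)|,|H'(\pm1)|\}.
$$
Taylor's formula and (A.5) give
$$
\int H\,d(\nu-\nu_0)=\sum_\pm\Big(H(\pm1)(\nu(B_\pm)-a_\pm)+H'(\pm1)\int_{B_\pm}(x\mp1)\,d\nu\Big)+O(\|H\|S). \tag{A.8}
$$
In particular, the left side is $O([H]v+\|H\|S)$.

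By Step 1, the function $H=\ell_0-(\cosh w-1)|x|^p+\omega$ has $\|H\|=o(1)$, and $[H]=O(1/M)$ by (A.4). Hence
$$
D(0)=-(1+o(1))S+O(v/M). \tag{A.9}
$$

Next let $g(y)=\int e^{sy}dQ=\mathbf E\bar F(Z+y)/R$. Then $g(\pm1)=1+(\kappa\pm\eta)/R$, and $g'(j)=\beta\pi_{-j}/R$ for integers $j$. By (A.2), the function
$$
H_1(x)=\int\ell_\theta(x)\,dQ-\frac\kappa R|x|^p=g(\psi(x))-1-\frac\eta Rx-\frac\kappa R|x|^p
$$
satisfies $[H_1]=0$ exactly.

By Step 2, $g(y)\to e^{w_*y}(1-\epsilon\sin^2\pi y)$ locally uniformly, together with all derivatives. So $H_1$ converges in $\|\cdot\|$ to
$$
H_*=-\omega-\epsilon e^{w_*\psi_*}\sin^2(\pi\psi_*)\le-\omega .
$$
Since $[H_1-H_*]=0$, it follows from (A.5) that $H_1\le-(1-o(1))\omega$. Therefore
$$
\int D\,dQ=\int H_1\,d\nu-\frac\kappa R\Big(m-\int|x|^pd\nu\Big)\le-(1-o(1))S. \tag{A.10}
$$

*Step 4: localization.* Suppose, for a contradiction, that $\mathbf E\bar F(\Lambda)>R$. Put
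$$
\varphi(\theta)=\frac{\mathbf Ee^{s\Lambda}}{\mathbf Ee^{w\Lambda}},\qquad 
\Gamma(\theta)=-\log|\varphi(\theta)|=\int(1-\cos\theta\psi)e^{w\psi}d\nu .
$$
By (A.3), (A.6) and (A.9),
$$
1\le Ce^{-S/2}\sqrt M\,\Big|\int f\varphi\,d\theta\Big|. \tag{A.11}
$$
Since $|\varphi|\le1$, this gives $S\le C\log M$. Then $\int_B|x|^pd\nu\ge m-CS$ implies $\nu(B)\ge cM$.

Integrating the inequality $1-\cos\theta\le2(1-\cos\theta\psi)+\theta^2(|\psi|-1)^2$ over $B$, we get
$$
\Gamma(\theta)\ge cM(1-\cos\theta)-C\theta^2S .
$$
As $\Gamma\ge0$, this lower bound remains true after division by $(1+\theta^2)(1+S)$. Hence
$$
e^{-\Gamma(\theta)}\le C\exp\Big\{-\frac{ct^2}{(1+k^2)(1+S)}\Big\}, \tag{A.12}
$$
and so $\sqrt M\int(|f|+|f'|)e^{-\Gamma/2}d\theta\le C\sqrt{1+S}$. Now (A.11) gives $S\le C$.

Let $d=-iD'(0)=\int(\psi e^{w\psi}-\gamma x)\,d(\nu-\nu_0)$. The Cauchy–Schwarz inequality gives
$$
\Big|\frac{\varphi'}\varphi-id\Big|=\Big|\int\psi e^{w\psi}(e^{i\theta\psi}-1)\,d\nu\Big|\le C\sqrt{M\Gamma}.
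$$
Integrating by parts,
$$
\Big|d\int f\varphi\,d\theta\Big|\le\int|f'|e^{-\Gamma}d\theta+C\sqrt M\int|f|\sqrt\Gamma\,e^{-\Gamma}d\theta\le C.
$$
With (A.11), this gives $|d|\le C\sqrt M$.

We next bound $v$. By the Cauchy–Schwarz inequality, $|\int_{B_\pm}(x\mp1)d\nu|\le C\sqrt{MS}$. Apply (A.8) to $|x|^p$ and to $\psi e^{w\psi}-\gamma x$. This gives two linear equations for the two numbers $\nu(B_\pm)-a_\pm$. Their determinant has modulus $2|\cosh w-\gamma|$, which tends to $2(\cosh w_*-w_*^{-1}\sinh w_*)>0$. So $v\le C(|d|+S+\sqrt{MS})$. We have proved
$$
r:=\Big(S+\frac{d^2}{2M}\Big)^{1/2}\le C,\qquad v\le Cr\sqrt M. \tag{A.13}
$$

*Step 5: the remainder.* Let $H_2=(\psi-\operatorname{sgn}x)e^{w\psi}-\gamma x$ on $B$, and $H_2=0$ elsewhere. Write $\int H_2\,d(\nu-\nu_0)=j+\xi$, with $j\in\mathbb Z$ and $|\xi|\le\frac12$.

The functions $\ell_{2\pi k}$ and $\ell_0+2\pi ikH_2$ have the same values and first derivatives at $\pm1$. Consequently $H=\ell_\theta-\ell_0-2\pi ikH_2$ satisfies
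$$
\|H\|\le C(1+k^2),\qquad [H]\le C(1+|k|)|t|/\sqrt M .
$$
Put $\tilde D=D-2\pi ikj$. By (A.8), (A.9) and (A.13),
$$
|\tilde D-2\pi ik\xi|\le C(1+k^2)(1+|t|)\,r. \tag{A.14}
$$
On the period $k=0$, (A.8) gives $|D''|\le C(v+S)$. There we have, more precisely,
$$
\tilde D=-S+\frac{idt}{\sqrt M}+o(1)(1+t^2)\,r. \tag{A.15}
$$

Let $T(y)=e^y-1-y$. Since $e^{\tilde D}=e^D$, (A.6) and (A.7) give
$$
\frac{\mathbf E\bar F(\Lambda)}R=1+\int D\,dQ+\int T(\tilde D)\,dQ. \tag{A.16}
$$
For $\operatorname{Re}y'\le0$,
$$
|T(y)-T(y')|\le|y-y'|\,(|y|+|y'|)\max\{1,|e^y|\}.
$$
By (A.12) and (A.13), the measure $\max\{1,|e^D|\}\,|dQ|$ has density at most $C|f(\theta)|e^{-ct^2/(1+k^2)}$ in $t$. This bound does not involve $\nu$, so dominated convergence applies uniformly in $\nu$. We split the last integral in (A.16) by periods.

- The periods $|k|\ge2$ have $c_k=0$. By (A.14), together they contribute $o(1)(r^2+\xi^2)$.
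- On the periods $k=\pm1$, replacing $\tilde D$ by $\pm2\pi i\xi$ costs at most $(C\epsilon+o(1))\,r(r+|\xi|)$. What remains is $-\epsilon\sin^2\pi\xi+o(1)\xi^2$.
- On the period $k=0$, (A.15) and the normal limit of $Q$ give $(1-\epsilon/2)(e^{-r^2}-1+S)+o(1)r^2$.

Adding (A.10) and using $\sin^2\pi\xi\ge4\xi^2$, we obtain
$$
\frac{\mathbf E\bar F(\Lambda)}R\le e^{-r^2}-4\epsilon\xi^2+C\epsilon\,r(r+|\xi|)+o(1)(r^2+\xi^2).
$$
By (A.13), $e^{-r^2}\le1-cr^2$. Also $Cr|\xi|\le\xi^2+C^2r^2$. Choose first $\epsilon$ small and then $z$ large. The right side is then at most $1$, which is a contradiction. ∎

**Proof of Theorem 3.** Here $q\ge6$, $\gamma=q$ and $zm^{1/p}=m$. The function $u_0$ is convex, and $u_0(-1)=u_0'(-1)=0$. The number
$$
u_0(-\tfrac12)=\tfrac12-\tfrac12(q-1)(1-2^{-1/(q-1)})
$$
decreases in $q$, exceeds $1/6$ at $q=7$, and tends to $(1-\log2)/2>1/7$. So $u_0(-\frac12)\ge1/q$ and $u_0(\frac12)=q+u_0(-\frac12)\ge q$. The function
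$$
\frac{u_0(x)u_0(-x)-1}{x^2}=2(q-1)x^{p-2}+(q-1)^2x^{2p-2}-q^2
$$
is convex in $\log x$, negative at $x=1$ and nonnegative at $x=\frac12$. Hence $u_0(x)u_0(-x)\ge1$ for $|x|\le\frac12$.

Put $h=(1-qu_0)_+$. The facts above show that $\psi=-\log q$ wherever $h>0$, and that
$$
(1-h)e^\psi\le u_0\quad\text{on }\mathbb R. \tag{A.17}
$$
We also have $h(x)\le\frac65|x|^p$. This needs checking only for $x=t-1$ with $0\le t\le1$. There $u_0''\ge p$ and $pq\ge7.2$, so
$$
1-qu_0(x)\le1-3.6t^2\le1.2(1-1.2t)\le1.2|x|^p .
$$
Consequently $H:=\int h\,d\nu\le H_0:=3q/5$. Since $q\ge6$, we have $(1+H_0)^2\le qH_0$ and $H_0+2\le q$.

Let $F(t)=\mathbf P(\zeta<t)$. We claim that
$$
\sum_{k\ge0}F(t-k\log q)\frac{H^k}{k!}\le\frac{e^t}2\qquad(t\in\mathbb R). \tag{A.18}
$$
The sum vanishes for $t<-\log2$. Otherwise let $k\ge0$ be the largest integer with $y=e^tq^{-k}\ge\frac12$. If $k=0$, the claim is the elementary bound $F(t)\le e^t/2$.

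If $k\ge1$, the sum is at most $(1+H_0)^{k-1}(1+H_0F(\log y))$. It then suffices to show $1+H_0F(\log y)\le qy/2$. For $y\ge1$ this follows from $H_0+2\le q$. For $\frac12\le y\le1$ it reads $1+H_0\le\frac12(qy+H_0/y)$, which follows from $1+H_0\le\sqrt{qH_0}$. This proves (A.18).

Mark each point $x_j$ independently with probability $h(x_j)$. Then $\Lambda=\Lambda'-K\log q$, where the number $K$ of marked points is Poisson with mean $H$ and independent of $\Lambda'$. By (A.17),
$$
\log\mathbf Ee^{\Lambda'}=\int\big[(1-h)(e^\psi-1)-qx\big]d\nu-qm\le H+(q-1)m-qm=H-m.
$$
Now (A.18) gives $\mathbf P(\Lambda>\zeta)=\mathbf EF(\Lambda)\le\frac12e^{-H}\mathbf Ee^{\Lambda'}\le\frac12e^{-m}$. ∎

**Proof of Theorem 4.** The notation of the preceding two proofs is not retained. Limits are taken as $m=z^2\to\infty$, uniformly in $\nu$, and $c,C$ are absolute positive constants. Write $y=\psi(x)$, so that $|y|\le\min\{1,|x|\}$ for large $m$. Put
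$$
\omega(x)=\min\{x^2,x^4\},\qquad S=\int\omega\,d\nu+m-\int x^2d\nu>0,
$$
$$
\kappa=\int y^3d\nu,\qquad V=\sum_jy_j^2,\qquad A=\frac{e^{-m/2}}{\sqrt{2\pi m}}\sim1-\Phi(z).
$$

*Step 1: the cumulant function.* Each of $y^4$, $y^2-x^2$ and $y-x+\tau y^3$ is $O(\omega)$. In particular, $|\kappa|\le C\sqrt{mS}$. Let $s=1+i\theta$ and $\lambda\ge0$. Taylor's formula in $y$, to third order with integral remainder, gives
$$
\begin{aligned}
K(s,\lambda)&:=\int(e^{sy-\lambda y^2}-1-sx)\,d\nu-ms\\
&=m\Big(\frac{s^2}2-s-\lambda\Big)-S_1+\kappa P+W,\qquad P=\frac{s^3}6-(\lambda+\tau)s .
\end{aligned} \tag{A.19}
$$
Here $e^K=\mathbf Ee^{s\Lambda-\lambda V}$, and the constant $S_1$ is chosen so that $W=0$ at $\theta=\lambda=0$. Differentiating the remainder in $\theta$ and $\lambda$ shows that
$$
|W|\le CS(|\theta|+\lambda)(1+|\theta|+\lambda)^4. \tag{A.20}
$$
With $u(x)=1+x+x^2/2$, the constant is
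$$
S_1=\int\Big(u(x)-e^y+\frac{2y^3}{3m}\Big)d\nu+\frac12\Big(m-\int x^2d\nu\Big).
$$
The integrand equals $u(x)-\exp(\bar x-\bar x^3/6)+O(\omega/m)$. On $[-\sqrt2,\sqrt2]$, the derivative of $\log u(x)-x+x^3/6$ is $x^3(2+x)/(4u(x))$. Outside this interval $u$ increases with $|x|$ and grows quadratically. Hence $u(x)-\exp(\bar x-\bar x^3/6)\ge c\omega(x)$, and $S_1\ge cS$ for large $m$.

Since $\zeta\ge-1$, Markov's inequality gives
$$
\mathbf P(\Lambda>\zeta)\le e^{1+K(1,0)}\le\exp\{1-m/2-cS+C\sqrt{S/m}\}.
$$
This is at most $1-\Phi(z)$ unless $S\le C\log m$, which we assume from now on.

Put $\varepsilon=(\sqrt S+S)/\sqrt m\to0$ and $L=\varepsilon^{-1/8}$. Write $o_*$ for any quantity that is $o(1)\min\{1,S\}$. Each of $S/\sqrt m$, $\varepsilon\sqrt S$, $\varepsilon^2$ and $e^{-L}$ is $o_*$. It suffices to prove
$$
\mathbf P(\Lambda>\zeta)\le(1-\Phi(z))(e^{-S_1}+o_*), \tag{A.21}
$$
because $1-e^{-S_1}\ge c\min\{1,S\}$.

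*Step 2: the effect of the random correction.* Given the points, and if $V>0$, the probability that $\Lambda>\zeta$ is $\Sigma/V$, where
$$
\Sigma=\sum_jy_j\big(\Lambda_+-(\Lambda-y_j)_+\big)\in[0,V].
$$
In all cases this probability is at most $e^{-LV}+\int_0^L\Sigma e^{-\lambda V}d\lambda$.

The Mecke formula [9, Theorem 4.1] states that $\mathbf E\sum_jg(x_j,\{x_i\}_{i\ne j})=\int\mathbf Eg(x,\{x_i\})\,d\nu(x)$ for integrable $g$. It gives
$$
\mathbf E[\Sigma e^{-\lambda V}]=\mathbf E\big[(\Lambda-d_\lambda)\Lambda_+e^{-\lambda V}\big],
$$
where
$$
d_\lambda=\int(ye^{-\lambda y^2}-x)\,d\nu-m=-m-(\lambda+\tau)\kappa+O((1+\lambda^2)S).
$$
Using $t_+^j=\frac{j!}{2\pi}\int e^{st}s^{-j-1}d\theta$ for $j=1,2$, we obtain
$$
\mathbf P(\Lambda>\zeta)\le\mathbf Ee^{-LV}+\frac m{2\pi}\int_0^L\!\!\int_{\mathbb R}e^{K(s,\lambda)}G\,d\theta\,d\lambda,\qquad G=\frac2{ms^3}-\frac{d_\lambda}{ms^2}. \tag{A.22}
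$$
Also
$$
\log\mathbf Ee^{-LV}\le-L\int y^2d\nu+\frac{L^2}2\int y^4d\nu\le-\frac{mL}2,
$$
so the first term in (A.22) is $A\,o_*$.

Let $Y=1+m\theta^2+m\lambda$ and $\alpha=(\frac12-\tau)\kappa\theta$, and write $\kappa P+W=i\alpha+\Omega$. We have
$$
P=\frac2{3m}+i\Big(\frac12-\tau\Big)\theta-\frac{\theta^2}2-\frac{i\theta^3}6-\lambda s .
$$
With (A.20), this gives $|\Omega|\le C\varepsilon Y(1+|\theta|+\lambda)^4$. Thus, for $|\theta|\le L$ and $\lambda\le L$,
$$
|\alpha|\le C\sqrt{SY},\qquad |\Omega|\le\min\{Y/4,\ C\varepsilon Y^5\}. \tag{A.23}
$$

*Step 3: the range $|\theta|>L$.* Fix $\lambda\le L$, and let $d\tilde\nu=e^{y-\lambda y^2}d\nu$ and $M=\int y^2d\tilde\nu$. Then
$$
M\ge e^{-1}\int(y^2-\lambda y^4)\,d\nu\ge cm,\qquad \int y^4d\tilde\nu\le CS,\qquad |G|\le C/\theta^2 .
$$
By Jensen's inequality,
$$
|e^{K(s,\lambda)-K(1,\lambda)}|=\exp\Big\{-\int(1-\cos\theta y)\,d\tilde\nu\Big\}\le\int e^{-M(1-\cos\theta y)/y^2}\,\frac{y^2d\tilde\nu}M .
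$$
For fixed $y\neq0$, split the $\theta$-axis into periods centred at $2\pi k/y$. The exponential has integral at most $C/\sqrt m$ over each period, and $\theta^{-2}\le y^2/(\pi k)^2$ when $k\ne0$. On the period $k=0$ it is at most $e^{-cmL^2}$ for $|\theta|>L$. Therefore
$$
\int_{|\theta|>L}|e^KG|\,d\theta\le Ce^{K(1,\lambda)}\big(e^{-cmL^2}+Sm^{-3/2}\big).
$$
By (A.19) and (A.23), $e^{K(1,\lambda)}\le Ce^{-m/2-3m\lambda/4}$. So this range contributes $A\,o_*$ to (A.22).

*Step 4: the range $|\theta|\le L$.* Let $\mathbf E_0$ denote expectation for independent $\theta\sim N(0,1/m)$ and $\lambda$ exponential with mean $1/m$. The remaining part of (A.22) is
$$
Ae^{-S_1}\,\mathbf E_0\big[e^{i\alpha+\Omega}G;\ |\theta|\le L,\ \lambda\le L\big].
$$
Put $G_0=s^{-2}+2/(ms^3)=1+O(Y/\sqrt m)$. We have
$$
G=G_0+\frac{(\lambda+\tau)\kappa}{ms^2}+O(Y^2S/m),\qquad \kappa/m=O(\varepsilon),\qquad W=o_*Y^5,
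$$
$$
e^{i\alpha+\Omega}=1+\kappa P+W+(e^{i\alpha}-1-i\alpha)+O(|\alpha\Omega|+|\Omega|^2e^{|\Omega|}).
$$
Multiplying these expansions and using (A.23),
$$
e^{i\alpha+\Omega}G=G_0+\frac\kappa mG_1+(e^{i\alpha}-1-i\alpha)+o_*Y^Ce^{Y/4}, \tag{A.24}
$$
where
$$
G_1=\frac13+\frac{ms}6-(\lambda+\tau)\Big(\frac ms+\frac1{s^2}\Big).
$$
The third term of (A.24) has nonpositive real part, and the last term has expectation $o_*$. For the first two terms we may drop the restrictions on $\theta$ and $\lambda$. By the Cauchy–Schwarz inequality, this costs at most $Cme^{-mL/4}=o_*$.

Gaussian integration by parts gives $\mathbf E_0[m(s-1)g(s)]=-\mathbf E_0g'(s)$. Taking $g=s^{-2}$ and $g=s^{-1}$, we get
$$
\mathbf E_0G_0=\mathbf E_0\frac1s=\frac{1-\Phi(z)}A,\qquad \mathbf E_0\Big(\frac ms+\frac1{s^2}\Big)=m .
$$
The value of $\mathbf E_0s^{-1}$ is the inversion formula for the probability that a $N(-m,m)$ variable is positive. Finally,
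$$
\mathbf E_0G_1=\frac13+\frac m6-1-m\tau=0
$$
by the choice of $\tau$. This proves (A.21). ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 4. For the lower bound, take $N(\mu,\sigma^2)$ observations and a normal prior for $\mu$ whose variance tends to infinity. The posterior is normal, with variance tending to $\sigma^2/n$. So the largest posterior probability of an interval of length $2z\sigma/\sqrt n$ tends to $2\Phi(z)-1$. ∎
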